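# Transferring Completeness from State-based to Guarded Trace-based Contracts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bubel, Gurov, Hähnle and Scaletta specify recursive procedures by fixed-point formulas over finite traces and prove a calculus for such contracts sound. A later completeness theorem for a related logic leaves entailment between trace formulas to an oracle. We give a calculus whose only oracle is the first-order theory of the data, which may be any structure of finite signature with two distinct constants. The calculus is sound for deterministic programs with loops, mutual recursion and side effects. It is complete over every structure over which verification with state-based contracts is complete, provided that recursion in the specification is guarded and that quantifiers around recursion variables only observe the state. No calculus that is sound over all structures can drop either condition, and no effective one can admit one-bit inputs. Over structures that are expressive in Cook's sense, a further rule with a well-foundedness side condition makes guardedness unnecessary.

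## 1 Introduction

A state-based contract relates the first and the last state of a procedure call. The *trace contracts* of Bubel, Gurov, Hähnle and Scaletta [1] also constrain what happens in between. A judgment $s:\Phi$ says that every terminating run of the program $s$ has a trace satisfying $\Phi$, a formula built from state predicates, events, chop and least fixed points with parameters. The main theorem of [1] is the soundness of a calculus for these judgments. Completeness is left open there, together with the question of which events it requires.

Gurov and Hähnle [2] obtain completeness for parameterless procedures over the integers, relative to an oracle for entailment between trace formulas. Every program is described exactly by a trace formula, so a single query to this oracle decides the judgment. Heidler and Hähnle [3] give rules for entailment that are sound but incomplete.

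For state-based verification, the benchmark is Cook's [5]. The oracle answers only first-order questions about the data, the rules are sound over every structure, and they are complete over every structure that can express the necessary assertions. We show that trace contracts meet this benchmark under two syntactic conditions: each cycle through a fixed point consumes a step of the trace, and quantifiers on such a cycle only read the current state. We call such specifications *admissible*. The contract patterns of [1] are of this kind.

One cannot reach this goal by axiomatizing entailment, which is not recursively enumerable even over a two-element structure. Instead we exploit determinism. A terminating run, together with the reason why it satisfies $\Phi$, is described by a tuple of data that we call a *certificate*. Every run that terminates has a certificate, and this is a state-based property. The remaining rules show that a program must follow any certificate that passes certain first-order checks.

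Our contributions are: (1) a calculus that is sound over every structure and covers loops and side effects, which the calculus of [1] omits (Theorem 1); (2) its completeness for admissible specifications of deterministic programs, over every structure where state-based verification is complete (Theorem 2); (3) an extension to unguarded recursion over expressive structures, using well-founded relations (Theorem 3); (4) proofs that each of the two conditions, and determinism, is needed in (2) (Theorem 4). The hypothesis in (2) is strictly weaker than Cook's, and the data need not contain arithmetic. No call or return events are required.

Sect. 2 defines programs and their traces, and Sect. 3 the logic. Sect. 4 contains the calculus and the theorems, whose full proofs are in the appendix. Sect. 5 discusses related work and Sect. 6 concludes.

## 2 Trace Semantics of Recursive Procedures

A *structure* $D$ is a first-order structure with equality over a finite signature that contains constants $0,1$ with different values. Expressions $e$ are terms, and conditions $b$ are quantifier-free formulas. We write $\mathbb Z$ for $(\mathbb Z;0,1,+,-,\times,<)$. We fix finitely many event names $ev$, each with an arity, including a nullary name $\mathsf{tick}$.

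**Definition 1 (Program).** A program consists of a tuple $\bar g$ of global variables, a tuple of local variables, finitely many declarations $m(\bar x)\{s_m;\ \mathtt{return}\ e_m\}$, and a main statement. The parameters $\bar x$ are an initial segment of the local variables. Statements are

$$s::=\mathtt{skip}\mid x=e\mid \mathtt{emit}\ ev(\bar e)\mid x=m(\bar e)\mid s;s\mid \mathtt{if}\ b\ \{s\}\ \mathtt{else}\ \{s\}\mid \mathtt{while}\ b\ \{s\}.$$

The *units* of a program are its procedures and its loops. We put $\mathrm{body}(m)=s_m$. For a loop $u=\mathtt{while}\ b\ \{s\}$ we put $\mathrm{body}(u)=\mathtt{if}\ b\ \{s;u\}\ \mathtt{else}\ \{\mathtt{skip}\}$.

**Example 1.** The running example of [1], with its events made explicit, is

```
m(k) { emit start(k);
       if k != 0 { r = m(k-1); r = r+1 } else { skip };
       emit finish(r); return r }
```

**Definition 2 (Store, Trace).** A *store* $d=(d^g,d^l)$ is a tuple of values for the global and local variables. A *state* is a tuple of values for $\bar g$. A *trace* of length $n\ge0$ is a sequence $\tau=\sigma_0\,\alpha_1\,\sigma_1\cdots\alpha_n\,\sigma_n$ of states and labels $\alpha_i=ev(\bar d)$. Its segment from $\sigma_i$ to $\sigma_j$ is $\tau[i,j]$. The *chop* $\tau_1\frown\tau_2$ is defined if $\tau_1$ ends in the first state of $\tau_2$, and joins the traces at that state.

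We write $e(d)$ for the value of $e$ in $d$. For a call $x=m(\bar e)$ let

$$\mathrm{in}(d)=(d^g,\bar e(d),0,\dots,0),\qquad \mathrm{out}(d,z)=(z^g,d^l)[x:=e_m(z)].$$

These are the initial store of the callee, and the store of the caller after the callee has ended in $z$. The same notation applies to tuples of terms.

**Definition 3 (Run).** The relation $(s,d)\Downarrow(\tau,d')$ is defined inductively:

- $(\mathtt{skip},d)\Downarrow(d^g,d)$.
- $(x=e,d)\Downarrow(d^g\,\mathsf{tick}\,d'^g,\ d')$, where $d'=d[x:=e(d)]$.
- $(\mathtt{emit}\ ev(\bar e),d)\Downarrow(d^g\,ev(\bar e(d))\,d^g,\ d)$.
- If $(s_1,d)\Downarrow(\tau_1,z)$ and $(s_2,z)\Downarrow(\tau_2,d')$, then $(s_1;s_2,\ d)\Downarrow(\tau_1\frown\tau_2,d')$.
- A conditional has the runs of the branch selected by $b(d)$. A loop $u$ has the runs of $\mathrm{body}(u)$.
- If $(s_m,\mathrm{in}(d))\Downarrow(\tau,z)$ and $d'=\mathrm{out}(d,z)$, then $(x=m(\bar e),d)\Downarrow(\tau\frown(z^g\,\mathsf{tick}\,d'^g),\ d')$.

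Each pair $(s,d)$ has at most one derivation.

*Remark 1.* The presentation differs from [1] in three ways. Events label transitions, an alternative mentioned there. Local variables, which [1] renames to fresh names, are kept out of the trace and can be exposed by events. Finally, call and return events are emitted by the procedure bodies, and call identifiers, if wanted, are ordinary data. Our results therefore hold for every choice of such events, including none.

## 3 A Logic for Trace Contracts

### 3.1 Syntax

Terms $t$ and *rigid* formulas $\varphi$ are first-order terms and formulas over logical variables. A state predicate $P$ is a first-order formula that may also contain $\bar g$. Trace formulas are

$$\Phi::=\varphi\mid\lceil P\rceil\mid ev(\bar t)\mid X(\bar t)\mid\Phi\wedge\Phi\mid\Phi\vee\Phi\mid\Phi\frown\Phi\mid\exists y.\Phi\mid\forall y.\Phi\mid(\mu X(\bar y).\Phi)(\bar t).$$

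Chop binds more tightly than $\wedge$ and $\vee$. We write $\varphi\to\Phi$ for $\neg\varphi\vee\Phi$. The concatenation $\Phi\cdot\Psi$ of [1] is $\Phi\frown\mathsf{tick}\frown\Psi$. Bound variables are renamed whenever necessary.

### 3.2 Semantics

Let $\beta$ assign values to logical variables. Let $\rho$ assign to each recursion variable a function from tuples of values to sets of traces. The set $[\![\Phi]\!]_{\beta,\rho}$ is defined as follows.

- A rigid formula denotes all traces if it is true, and no trace otherwise.
- $\lceil P\rceil$ denotes the traces of length $0$ whose state satisfies $P$.
- $ev(\bar t)$ denotes the traces of length $1$ with label $ev(\beta(\bar t))$.
- $X(\bar t)$ denotes $\rho(X)(\beta(\bar t))$.
- $\wedge,\forall$ are intersections, $\vee,\exists$ are unions, and chop is lifted to sets.
- $\mu X(\bar y).\Psi$ denotes the least fixed point of $F\mapsto\lambda\bar d.[\![\Psi]\!]_{\beta[\bar y\mapsto\bar d],\rho[X\mapsto F]}$, which is then applied to $\beta(\bar t)$.

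We reserve tuples $w,w'$ of logical variables for the initial and the final store.

**Definition 4 (Judgment).** A judgment $s:\Phi$ consists of a program with main statement $s$ and a formula without free recursion variables. It is *valid in $D$* if, for all $\beta$, $(s,\beta(w))\Downarrow(\tau,\beta(w'))$ implies $\tau\in[\![\Phi]\!]_\beta$.

### 3.3 Admissible Specifications

**Definition 5 (Guardedness).** The *progressing* formulas are defined inductively. Events are progressing. A conjunction or chop is progressing if one operand is, and a disjunction if both are. A quantified or fixed-point formula is progressing if its body is.

The variable $X$ is *guarded* in $\Psi$ if each of its free occurrences lies in an operand of a chop whose other operand is progressing.

**Definition 6 (Admissibility).** A formula is *admissible* if it satisfies both of the following.

- **(G)** In each subformula $\mu X(\bar y).\Psi$, the variable $X$ is guarded in $\Psi$.
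- **(Q)** Each quantified subformula with a free recursion variable is an *observation* $\exists y.(\lceil y=t\rceil\frown\Psi)$, where $t$ may contain $\bar g$ but not $y$.

Observations are modelled on [4]. The grammar of [1] has no quantifiers, so (Q) does not restrict it. Its two recursive patterns satisfy (G): in the formula for a gap without events of $m$ the recursion variable follows a concatenation, and in the contract template it follows a start event.

**Example 2.** Consider

$$\begin{aligned}
\mathit{Ticks}&=\mu Y.\,\lceil\mathit{true}\rceil\vee\mathsf{tick}\frown Y,\\
\mathit{Nest}(n)&=\big(\mu X(y).\,\mathsf{start}(y)\frown(\lceil y=0\rceil\vee X(y-1)\frown\mathit{Ticks})\frown\mathsf{finish}(y)\big)(n),\\
\mathit{Down}(n)&=\big(\mu X(y).\,\mathsf{start}(y)\frown(\lceil y=0\rceil\vee X(y-1))\big)(n),\\
\mathit{Up}(n)&=\big(\mu X(y).\,\mathsf{finish}(y)\frown\mathit{Ticks}\frown(\lceil y=n\rceil\vee X(y+1))\big)(0).
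\end{aligned}$$

Over $\mathbb Z$, the statement `x = m(k)` satisfies both $\mathit{Nest}(\mathtt k(w))\frown\mathsf{tick}$ and $\mathit{Down}(\mathtt k(w))\frown\mathit{Up}(\mathtt k(w))$. Both formulas are admissible, although only the first follows the recursion of the program.

## 4 A Calculus for Deductive Verification

### 4.1 Symbolic Execution and Procedure Contracts

A *contract family* $C$ gives each unit $u$ a trace formula $C_u(w,w')$ with no other free variables. Put

$$\mathrm{at}(w)=\lceil\bar g=w^g\rceil,\qquad \mathrm{step}(w,\alpha,w')=\mathrm{at}(w)\frown\alpha\frown\mathrm{at}(w').$$

Symbolic execution turns a statement into a formula, replacing units by their contracts:

$$\begin{array}{ll}
s&\mathrm{sym}_C(s;w,w')\\ \hline
\mathtt{skip}&w'=w\wedge\mathrm{at}(w)\\
x=e&w'=w[x:=e(w)]\wedge\mathrm{step}(w,\mathsf{tick},w')\\
\mathtt{emit}\ ev(\bar e)&w'=w\wedge\mathrm{step}(w,ev(\bar e(w)),w')\\
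s_1;s_2&\exists z.\ \mathrm{sym}_C(s_1;w,z)\frown\mathrm{sym}_C(s_2;z,w')\\
\mathtt{if}\ b\ \{s_1\}\ \mathtt{else}\ \{s_2\}&(b(w)\wedge\mathrm{sym}_C(s_1;w,w'))\vee(\neg b(w)\wedge\mathrm{sym}_C(s_2;w,w'))\\
\text{loop }u&C_u(w,w')\\
x=m(\bar e)&\exists z.\ w'=\mathrm{out}(w,z)\wedge C_m(\mathrm{in}(w),z)\frown\mathrm{step}(z,\mathsf{tick},w')
\end{array}$$

Sequences of steps play the role of the update sequences of [1]. There is one rule for judgments:

$$\mathsf{Contract}\quad\frac{\mathrm{sym}_C(\mathrm{body}(u);w,w')\sqsubseteq C_u(w,w')\ \text{ for each unit }u\qquad \mathrm{sym}_C(s;w,w')\sqsubseteq\Phi}{s:\Phi}$$

### 4.2 Calculus for Inclusions

An *inclusion* $\Phi\sqsubseteq\Psi$ relates formulas without free recursion variables. It is valid if $[\![\Phi]\!]_\beta\subseteq[\![\Psi]\!]_\beta$ for all $\beta$. We write $\equiv$ for inclusion in both directions. For a finite set $\Gamma$ of rigid formulas, $\Gamma\vdash\Phi\sqsubseteq\Psi$ abbreviates $\bigwedge\Gamma\wedge\Phi\sqsubseteq\Psi$.

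**Logical rules.** The relation $\sqsubseteq$ is reflexive and transitive. The connectives $\wedge,\vee,\mathit{true},\mathit{false}$ obey the rules of a bounded distributive lattice. With $y$ not free in $\Theta$, we have

$$\frac{\Theta\sqsubseteq\Phi}{\Theta\sqsubseteq\forall y.\Phi}\qquad\frac{\Phi\sqsubseteq\Theta}{\exists y.\Phi\sqsubseteq\Theta}\qquad \forall y.\Phi\sqsubseteq\Phi[t/y]\sqsubseteq\exists y.\Phi$$

$$\Theta\wedge\exists y.\Phi\sqsubseteq\exists y.(\Theta\wedge\Phi)\qquad t=t'\wedge\Phi[t/y]\sqsubseteq\Phi[t'/y].$$

**Oracle rules.** We have $\varphi\sqsubseteq\psi$ if $D\models\varphi\to\psi$, and $\varphi\wedge\lceil P\rceil\sqsubseteq\lceil Q\rceil$ if $D\models\varphi\wedge P\to Q$. Free variables, including $\bar g$, are read universally. These are the only rules that refer to $D$.

**Chop rules.** Chop is associative with unit $\lceil\mathit{true}\rceil$, and $\lceil P\rceil\frown\lceil Q\rceil\equiv\lceil P\wedge Q\rceil$. In each operand, chop is monotone and commutes with $\vee$, with $\exists y$ (for $y$ not free in the other operand), and with rigid conjuncts:

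$$(\varphi\wedge\Phi)\frown\Psi\ \equiv\ \varphi\wedge(\Phi\frown\Psi)\ \equiv\ \Phi\frown(\varphi\wedge\Psi).$$

**Fixed-point rules.** Let $M=\mu X(\bar y).\Psi$, with $\bar y$ not free in $\Gamma$. Write $\Theta(\bar t)$ for $\Theta[\bar t/\bar y]$, and $\Psi[\Theta]$ for the result of replacing each $X(\bar t)$ by $\Theta(\bar t)$.

$$\mathsf{Unfold}\quad M(\bar t)\equiv\Psi[M(\bar y)][\bar t/\bar y]$$

$$\mathsf{Ind}\ \ \frac{\Gamma\vdash\Psi[\Theta]\sqsubseteq\Theta}{\Gamma\vdash M(\bar t)\sqsubseteq\Theta(\bar t)}\qquad\quad \mathsf{Guard}\ \ \frac{\Gamma\vdash\Theta\sqsubseteq\Psi[\Theta]}{\Gamma\vdash\Theta(\bar t)\sqsubseteq M(\bar t)}\ \ (X\text{ guarded in }\Psi)$$

$\mathsf{Ind}$ is Park induction [12]. $\mathsf{Guard}$ is the inequational form of the unique-solution rules of Salomaa [13] and Milner [14].

**Example 3.** For Example 1 take $C_{\mathtt m}=\big(\mathtt r(w)=0\to\mathtt r(w')=\mathtt k(w)\wedge\mathit{Nest}(\mathtt k(w))\big)$. The premise for `m` is proved by distinguishing whether $\mathtt k(w)=0$ and unfolding $\mathit{Nest}$ and $\mathit{Ticks}$. As in [1], no other fixed-point rule is used, because program and contract recurse in step.

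### 4.3 Soundness and Completeness

**Theorem 1 (Soundness).** Over every structure $D$, each derivable judgment is valid.

*Proof.* Each rule preserves validity; see Appendix A.1. ∎

State-based verification is the special case in which all contracts are rigid. For a rigid family $R$, let $\mathrm{rel}_R(s;w,w')$ be the first-order formula obtained from $\mathrm{sym}_R(s;w,w')$ by replacing $\mathrm{at}$ and $\mathrm{step}$ by $\mathit{true}$, and chop by $\wedge$.

**Definition 7 (State-completeness, Expressiveness).** A *state-based proof* of $s:\varphi$ is a rigid contract family $R$ such that

$$D\models\mathrm{rel}_R(\mathrm{body}(u);w,w')\to R_u\ \text{ for each unit }u,\qquad D\models\mathrm{rel}_R(s;w,w')\to\varphi.$$

The structure $D$ is *state-complete* if every valid judgment $s:\varphi$ with $\varphi$ rigid has a state-based proof. It is *expressive* if, for every statement of every program, the relation between initial and final stores is first-order definable.

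Rigid contracts cover the usual annotations. A pre-/postcondition pair with auxiliary variables $\bar z$ is $\forall\bar z.(P(w)\to Q(w'))$. A loop invariant $I$ is $\forall\bar z.(I(w)\to I(w')\wedge\neg b(w'))$.

Expressive structures, such as $\mathbb Z$ and all finite structures, are state-complete: take for $R_u$ the exact input/output relation. The converse fails, as Bergstra and Tucker [6] showed for while programs. Indeed, validity of $s:\varphi$ amounts to a set of sentences, one for each shape of run, so state-completeness depends only on the theory of $D$. A proper elementary extension of $\mathbb Z$ is therefore state-complete. It is not expressive, since it does not define the set $\mathbb N$ on which a countdown loop halts.

**Theorem 2 (Completeness).** If $D$ is state-complete and $\Phi$ is admissible, then every judgment $s:\Phi$ that is valid in $D$ is derivable.

*Proof.* Appendices A.2–A.5 construct a rigid formula $G$, stating that a certificate exists, such that $s:G$ is valid. A state-based proof of $s:G$ is then extended to a derivation of $s:\Phi$. ∎

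### 4.4 Beyond Admissible Specifications

Unguarded recursion can express termination, so it calls for a variant. Let $o'\prec o$ be a first-order formula, with no free variables besides the tuples $o',o$, that is well-founded in $D$. Put $\Theta_{\prec o}(\bar y)=\exists o'.(o'\prec o\wedge\Theta(\bar y,o'))$. With $\bar y,o$ not free in $\Gamma$ and $o$ not free in $M$, consider

$$\mathsf{Variant}\quad\frac{\Gamma\vdash\Theta(\bar y,o)\sqsubseteq\Psi[\Theta_{\prec o}]}{\Gamma\vdash\Theta(\bar t,o)\sqsubseteq M(\bar t)}$$

**Theorem 3 (Unguarded Recursion).** The calculus with $\mathsf{Variant}$ is sound. Over an expressive structure it derives every valid judgment whose formula satisfies (Q).

*Proof.* See Appendix A.6. ∎

Well-foundedness is not a first-order condition, and some condition of this kind is unavoidable. To state this, call a set of pairs $(T,J)$ a *first-order calculus* if each $T$ is a finite set of sentences and the judgment $J$ is valid in every structure satisfying $T$. It *proves $J$ over $D$* if it contains a pair $(T,J)$ with $D\models T$. It is *effective* if it is recursively enumerable. By Theorem 1, our rules without $\mathsf{Variant}$ form an effective first-order calculus, where $T$ collects the oracle queries of a derivation.

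**Theorem 4 (Necessity of the Restrictions).**

1. No first-order calculus proves over $\mathbb Z$ all valid judgments that satisfy (Q).
2. There is an expressive structure over which no first-order calculus proves all valid judgments that satisfy (G).
3. Add a statement $\mathtt{read}\ x$ that assigns an arbitrary $v\in\{0,1\}$ to $x$ in a step labelled $\mathsf{read}(v)$. Then no effective first-order calculus proves all valid admissible judgments over the structure $\{0,1\}$.

*Proof.* See Appendix A.7. ∎

## 5 Related Work

The closest results are [1,2,3]. Our symbolic traces resemble the strongest trace formulas of [2], and a fixed-point induction rule for trace formulas appears in [3]. Compared with [2], Theorem 2 replaces the entailment oracle by a first-order one and allows parameters, local variables and arbitrary state-complete data. It requires guardedness, which [2] does not; Theorem 3 removes that requirement over expressive structures, including the integers used in [2]. Context-aware contracts [4] extend [1] to asynchronous calls, with a sound proof system.

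Complete calculi are known for other trace formalisms: coinductive trace predicates for while programs [18], nested-word properties of procedures [19], dynamic trace logic [20], and first-order process logic over arithmetic [21]. These differ from the present logic, which combines chop with parameterized least fixed points.

Our proof borrows from the study of Cook's notion of completeness. The case distinction between bounded structures and structures in which programs can count is due to Lipton [7]. It was developed by Clarke, German and Halpern [8] and by Grabowski [9]. The enumeration of a generated substructure by a recursive program is Urzyczyn's [10]; see also [11]. Certificates act like prophecy variables [17], and the use of variants follows arithmetical completeness proofs for dynamic logic [11]. Parts 1 and 3 of Theorem 4 adapt arguments of Apt [15] and Clarke [16], respectively. What we add is the reduction of a trace judgment to a state-based one by means of certificates, which needs only state-completeness.

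## 6 Conclusion and Future Work

For deterministic programs, admissible trace contracts demand no more of the data theory than state-based contracts do. This also answers the question about events in [1] for the present calculus: call and return events are not needed for completeness, whereas input events rule it out for every effective first-order calculus.

The contracts in our completeness proof encode whole runs and depend on the goal, so they are not meant to be written by hand. It remains to identify classes of specifications with small contracts, and to characterize exactly the structures over which the calculus is complete.

## References

1. R. Bubel, D. Gurov, R. Hähnle, M. Scaletta. Towards trace-based deductive verification (tech report). arXiv:2211.09487, 2022. Conference version in LPAR 2023, EPiC 94, 73–95.
2. D. Gurov, R. Hähnle. An expressive trace logic for recursive programs. FSCD 2025. arXiv:2411.13125.
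3. N. Heidler, R. Hähnle. A sequent calculus for trace formula implication. arXiv:2505.03693, 2025.
4. R. Hähnle, E. Kamburjan, M. Scaletta. Context-aware trace contracts. arXiv:2310.04384, 2023.
5. S. A. Cook. Soundness and completeness of an axiom system for program verification. SIAM J. Comput. 7, 1978.
6. J. A. Bergstra, J. V. Tucker. Expressiveness and the completeness of Hoare's logic. J. Comput. Syst. Sci. 25, 1982.
7. R. J. Lipton. A necessary and sufficient condition for the existence of Hoare logics. FOCS 1977.
8. E. M. Clarke, S. M. German, J. Y. Halpern. Effective axiomatizations of Hoare logics. J. ACM 30, 1983.
9. M. Grabowski. On relative completeness of Hoare logics. Inf. Control 66, 1985.
10. P. Urzyczyn. A necessary and sufficient condition in order that a Herbrand interpretation be expressive relative to recursive programs. Inf. Control 56, 1983.
11. D. Harel, D. Kozen, J. Tiuryn. *Dynamic Logic*. MIT Press, 2000.
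12. D. Park. Fixpoint induction and proofs of program properties. Machine Intelligence 5, 1969.
13. A. Salomaa. Two complete axiom systems for the algebra of regular events. J. ACM 13, 1966.
14. R. Milner. A complete inference system for a class of regular behaviours. J. Comput. Syst. Sci. 28, 1984.
15. K. R. Apt. Ten years of Hoare's logic: a survey, part I. ACM TOPLAS 3, 1981.
16. E. M. Clarke. Programming language constructs for which it is impossible to obtain good Hoare axiom systems. J. ACM 26, 1979.
17. M. Abadi, L. Lamport. The existence of refinement mappings. Theor. Comput. Sci. 82, 1991.
18. K. Nakata, T. Uustalu. A Hoare logic for the coinductive trace-based big-step semantics of While. Log. Methods Comput. Sci. 11, 2015.
19. R. Alur, S. Chaudhuri. Temporal reasoning for procedural programs. VMCAI 2010.
20. B. Beckert, D. Bruns. Dynamic trace logic: definition and proofs. Karlsruhe Reports in Informatics 2012-10.
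21. Y. Zhang. Labelled process logic. arXiv:2606.10961, 2026.
22. W. Hanf. Model-theoretic methods in the study of elementary logic. In *The Theory of Models*, North-Holland, 1965.
23. J. E. Hopcroft, J. D. Ullman. *Introduction to Automata Theory, Languages, and Computation*. Addison-Wesley, 1979.

## A Proofs

### A.1 Soundness of the Calculus

The logical, oracle and chop rules are immediate from the semantics. $\mathsf{Unfold}$ and $\mathsf{Ind}$ follow from the Knaster–Tarski theorem.

*Rule $\mathsf{Guard}$.* For $n\ge-1$, write $S\subseteq_nS'$ if every trace in $S$ of length at most $n$ lies in $S'$, and extend this pointwise. We claim:

1. A progressing formula denotes only traces of positive length.
2. If $\rho\subseteq_n\rho'$, then $[\![\Psi]\!]_{\beta,\rho}\subseteq_n[\![\Psi]\!]_{\beta,\rho'}$.
3. If $X$ is guarded in $\Psi$ and $n\geq 0$, the assumption on $X$ in (2) can be weakened to $\rho(X)\subseteq_{n-1}\rho'(X)$.

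Each claim follows by induction on the formula. For an inner fixed point, (2) and (3) use a further induction on its ordinal approximants. In the chop case of (3), consider either operand. If $X$ is guarded in it, the induction hypothesis applies. Otherwise the other operand is progressing, so the segment in question has length at most $n-1$, and (2) applies.

Now fix $\beta$ satisfying $\Gamma$. Let $f$ be the operator defined by $\Psi$, let $L$ be its least fixed point, and let $F$ be the denotation of $\Theta$. The premise says $F\subseteq f(F)$. Trivially $F\subseteq_{-1}L$. If $F\subseteq_{n-1}L$, then $F\subseteq f(F)\subseteq_nf(L)=L$ by (3). Hence $F\subseteq L$.

*Rule $\mathsf{Contract}$.* Assume the premises are valid. By induction on derivations, $(s',d)\Downarrow(\tau,d')$ implies that $\tau$ satisfies $\mathrm{sym}_C(s';d,d')$. For a loop or call, the induction hypothesis applies to the run of $\mathrm{body}(u)$, and the premise for $u$ shows that this run satisfies $C_u$. The other cases are immediate. The last premise now gives $s:\Phi$. ∎

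### A.2 Coding Finite Relations

Let $\mathrm{gen}(\bar a)$ be the substructure generated by $\bar a$. Call $D$ *bounded* if for each $h$ the sizes of $\mathrm{gen}(\bar a)$, $\bar a\in D^h$, have a finite upper bound.

The *chain* of $\bar a$ starts with $b_0=0$. Given $b_0,\dots,b_i$, list the components of $\bar a$, followed by all values $f(b_{j_1},\dots,b_{j_r})$ with $j_1,\dots,j_r\le i$. Here $f$ ranges over the function symbols, including constants, and the order is lexicographic. Let $b_{i+1}$ be the first listed value outside $\{b_0,\dots,b_i\}$. If there is none, the chain ends and exhausts $\mathrm{gen}(\bar a)$. So if $D$ is unbounded, there is an $h$ such that $h$-tuples have arbitrarily long chains.

**Lemma 1 (after [10]).** There is a procedure $\mathrm{next}(\bar a,b)$ that on $b=b_i$ returns $b_{i+1}$, or $b_i$ if the chain ends there.

*Proof.* A loop can let a variable range over $b_0,\dots,b_i$: start at $0$ and apply $\mathrm{next}$ until $b$ is reached. This calls $\mathrm{next}$ only on $b_j$ with $j<i$. Finitely many nested loops of this kind produce the listed values and test which are new. Termination and correctness follow by induction on $i$. ∎

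**Lemma 2.** Let $D$ be state-complete, and let $m$ be a procedure of a program without global variables. There is a first-order formula $F(\bar x,y)$ such that, whenever $m(\bar d)$ returns $v$, this $v$ is the only element satisfying $F(\bar d,v)$.

*Proof.* Take the main statement $y_1=m(\bar x);\ y_2=m(\bar x)$ with new local variables $y_1,y_2$. It satisfies $y_1(w')=y_2(w')$. Let $R$ be a state-based proof of this judgment, and put

$$F(\bar x,y)=\exists z.\ R_m((\bar x,0,\dots,0),z)\wedge y=e_m(z).$$

By induction on runs, $R_m$ holds for each run of $s_m$. So $F(\bar d,v)$ holds for the returned value. Suppose $F(\bar d,v_1)$ and $F(\bar d,v_2)$. Then $\mathrm{rel}_R$ of the main statement relates a store with $\bar x=\bar d$ to one with $y_1=v_1$ and $y_2=v_2$. Hence $v_1=v_2$. ∎

**Lemma 3 (Coding).** Let $D$ be state-complete. For all $\ell,r$ there is a first-order formula $\mathrm{Mem}(c;\bar y)$, with $c$ a tuple of variables, that has the following property. For every $\bar z\in D^\ell$ and every finite $S\subseteq\mathrm{gen}(\bar z)^r$, some value of $c$ satisfies

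$$S=\{\bar y\in D^r: D\models\mathrm{Mem}(c;\bar y)\}.$$

*Proof.* If $D$ is bounded, then $|S|$ has a bound $B$ depending only on $\ell,r$. Let $c$ consist of $B$ tuples, each with a flag $0$ or $1$, and let $\mathrm{Mem}$ say that $\bar y$ is one of the tuples flagged $1$.

Let $D$ be unbounded, with $h$ as above. Number effectively the terms in $\ell$ variables, and the finite lists of $r$-tuples of such terms. Consider the following algorithm with input $\bar z,n,\bar y$. It goes through the entire $n$-th list and evaluates each term at $\bar z$ by recursion on the term. It returns $1$ if one of the resulting tuples is $\bar y$, and $0$ otherwise.

The required operations on numbers (length and entries of a list, head symbol and subterms of a term) are computable, so counter machines can perform them [23]. The counter values that occur depend only on $n$. Let $N(n)$ bound them.

Represent the number $i$ by the element $b_i$ of the chain of some $\bar a\in D^h$. Increment is $\mathrm{next}$, decrement is a search from $b_0$, and the zero test is a comparison with $0$. This gives a procedure $\mathrm{mem}(\bar z,\bar a,b,\bar y)$. If $b=b_n$ and the chain has more than $N(n)$ elements, it terminates with the correct answer for *every* $\bar y$.

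Take $F$ for this procedure from Lemma 2, and put $\mathrm{Mem}(c;\bar y)=F(c,\bar y,1)$. Given $S$, choose a list $n$ that denotes it, choose $\bar a$ with a long enough chain, and let $c=(\bar z,\bar a,b_n)$. ∎

**Lemma 4.** For each structure and program there are $h,q$ such that, for every run of length $n$, some $\mathrm{gen}(\bar a)^q$ with $\bar a\in D^h$ has at least $n+1$ elements. If $D$ is bounded, the lengths of the runs are bounded.

*Proof.* If $D$ is unbounded, take $h$ as above and $q=1$. Let $D$ be bounded. All stores in a derivation starting from $d$ have values in $\mathrm{gen}(d)$, so boundedly many pairs of a statement and a store occur. No pair repeats along a branch, since its unique derivation would be a proper part of itself. Thus derivations have bounded height, and hence bounded size. Take $h=0$, and $q$ such that $2^q$ exceeds all run lengths. ∎

### A.3 Certificates

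In A.3–A.6, fix a state-complete $D$, a program with main statement $s$, and $h,q$ from Lemma 4. Auxiliary variables are always fresh.

We use some derived rules without comment: case distinction on a rigid formula, elimination of $\exists$ in $\Gamma$, rewriting with equations in $\Gamma$, and monotonicity of all connectives other than $\mu$ under $\Gamma$. Also, a rigid consequence of one operand of a chop may be moved out of the chop and into the other operand.

A *position* is a tuple $i$ consisting of a state $i^g$ and $q$ further components. Thus $\mathrm{at}(i)$ and $\mathrm{step}(i,\alpha,j)$ are defined. Let $c$ consist of one code for each of the relations

$$i<j,\qquad E_{ev}(\bar x,i,j)\ \text{ for each event name},\qquad \mathrm{Call}_u(w,v,i,j)\ \text{ for each unit}.$$

Each of these abbreviates a formula $\mathrm{Mem}$ from Lemma 3 with $\ell=|w|+h$. We write $i\le j$ for $i<j\vee i=j$. Put

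$$\mathrm{edge}(ev(\bar t);w,v,i,j)=E_{ev}(\bar t,i,j)\wedge i^g=w^g\wedge j^g=v^g.$$

The rigid formula $\mathrm{run}$ says that, according to $c$, a statement leads from store $w$ at position $i$ to store $v$ at position $j$:

$$\begin{array}{ll}
s'&\mathrm{run}(s';w,v,i,j)\\ \hline
\mathtt{skip}&v=w\wedge i=j\wedge i^g=w^g\\
x=e&v=w[x:=e(w)]\wedge\mathrm{edge}(\mathsf{tick};w,v,i,j)\\
\mathtt{emit}\ ev(\bar e)&v=w\wedge\mathrm{edge}(ev(\bar e(w));w,v,i,j)\\
s_1;s_2&\exists z,k.\ \mathrm{run}(s_1;w,z,i,k)\wedge\mathrm{run}(s_2;z,v,k,j)\\
\mathtt{if}\ b\ \{s_1\}\ \mathtt{else}\ \{s_2\}&(b(w)\wedge\mathrm{run}(s_1;w,v,i,j))\vee(\neg b(w)\wedge\mathrm{run}(s_2;w,v,i,j))\\
\text{loop }u&\mathrm{Call}_u(w,v,i,j)\\
x=m(\bar e)&\exists z,k.\ v=\mathrm{out}(w,z)\wedge\mathrm{Call}_m(\mathrm{in}(w),z,i,k)\wedge\mathrm{edge}(\mathsf{tick};z,v,k,j)
\end{array}$$

Let $H$ be the conjunction of the following, with all variables except $c$ universally quantified.

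- **(H1)** $<$ is irreflexive and transitive.
- **(H2)** $E_{ev}(\bar x,i,k)\to i<k\wedge\forall l.(i<l\to k\le l)$.
- **(H3)** For each $i$ there is at most one triple $(ev,\bar x,k)$ with $E_{ev}(\bar x,i,k)$.
- **(H4)** $\mathrm{Call}_u(w,v,i,j)\to\mathrm{run}(\mathrm{body}(u);w,v,i,j)$.

**The certificate of a run.** Let $(s,d)\Downarrow(\tau,d')$ with $\tau=\sigma_0\alpha_1\cdots\sigma_n$. By Lemma 4, there are $\bar a$ and distinct positions $\pi_0,\dots,\pi_n$ over $\mathrm{gen}(d,\bar a)$ with $\pi_i^g=\sigma_i$. Each node of the derivation occupies a segment of $\tau$. Define:

- $<$ consists of the pairs $(\pi_i,\pi_j)$ with $i<j$.
- $E_{ev}$ consists of the tuples $(\bar x,\pi_{i-1},\pi_i)$ with $\alpha_i=ev(\bar x)$.
- $\mathrm{Call}_u$ consists of the tuples $(z,z',\pi_i,\pi_j)$ such that a node $(\mathrm{body}(u),z)\Downarrow(\tau[i,j],z')$ occupies the segment from $i$ to $j$.

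These relations are finite and lie over $\mathrm{gen}(d,\bar a)$, so some value of $c$ codes them exactly. We call it a *certificate of the run*. It clearly satisfies (H1)–(H3). By induction on the derivation, each node satisfies its formula $\mathrm{run}$ at the end points of its segment. This gives (H4), as well as $\mathrm{run}(s;d,d',\pi_0,\pi_n)$.

Other values of $c$ may satisfy $H$ without describing a finite run. The derivations below use only $H$, so this does no harm.

**The trace described by $c$.** Put

$$\begin{aligned}
\mathrm{Edge}(i,k)&=\textstyle\bigvee_{ev}\exists\bar x.\ E_{ev}(\bar x,i,k)\wedge\mathrm{step}(i,ev(\bar x),k),\\
B_j&=(i=j\wedge\mathrm{at}(i))\ \vee\ \exists l.\ \mathrm{Edge}(i,l)\frown Y(l),\\
W(i,j)&=(\mu Y(i).B_j)(i).
\end{aligned}$$

Since $\mathrm{Edge}$ is progressing, $Y$ is guarded in $B_j$.

**Lemma 5.** The following are derivable.

1. $H\vdash W(i,i)\equiv\mathrm{at}(i)$.
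2. $H,\ E_{ev}(\bar t,i,k)\vdash W(i,k)\equiv\mathrm{step}(i,ev(\bar t),k)$.
3. $H\vdash W(i,k)\frown W(k,j)\sqsubseteq W(i,j)$.
4. $H,\ i\le k\le j\vdash W(i,j)\sqsubseteq W(i,k)\frown W(k,j)$.

*Proof.* By (H2), $\mathrm{Edge}(i,l)\sqsubseteq i<l$. So $\mathsf{Ind}$ and (H1) give $W(i,j)\sqsubseteq i\le j$.

(1) Unfold $W(i,i)$. The second disjunct implies $i<l\le i$, which contradicts (H1).

(2) Unfold $W(i,k)$. The first disjunct contradicts $i<k$. By (H3), the second is equivalent to $\mathrm{step}(i,ev(\bar t),k)\frown W(k,k)$. Now use (1) and $\mathrm{at}(k)\frown\mathrm{at}(k)\equiv\mathrm{at}(k)$.

(3) Apply $\mathsf{Guard}$ with $\Theta(i)=W(i,j)\vee W(i,k)\frown W(k,j)$. The first disjunct is included in $B_j[\Theta]$ by unfolding. Unfolding $W(i,k)$ turns the second into

$$\big(i=k\wedge\mathrm{at}(i)\frown W(k,j)\big)\ \vee\ \exists l.\ \mathrm{Edge}(i,l)\frown W(l,k)\frown W(k,j).$$

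Here the left part is included in $W(i,j)$, and the right part in $\exists l.\,\mathrm{Edge}(i,l)\frown\Theta(l)$. So both are included in $B_j[\Theta]$.

(4) Apply $\mathsf{Ind}$ with $\Gamma=\{H,\ k\le j\}$ and

$$\Theta(i)=W(i,j)\wedge\big(i\le k\to W(i,k)\frown W(k,j)\big).$$

Monotonicity and $\mathsf{Unfold}$ give $B_j[\Theta]\sqsubseteq W(i,j)$. For the second conjunct, assume $i\le k$.

If $i=k$, both disjuncts of the unfolding of $W(k,j)$ begin with $\mathrm{at}(k)$. Hence $W(k,j)\sqsubseteq\mathrm{at}(k)\frown W(k,j)$, and (1) applies.

If $i<k$, then $i=j$ is impossible by (H1), and $\mathrm{Edge}(i,l)\sqsubseteq l\le k$ by (H2). Hence

$$\mathrm{Edge}(i,l)\frown\Theta(l)\ \sqsubseteq\ \mathrm{Edge}(i,l)\frown W(l,k)\frown W(k,j)\ \sqsubseteq\ W(i,k)\frown W(k,j).\qquad∎$$

The next contracts say that a unit does whatever a certificate predicts:

$$K_u(w,w')=\forall c,v,i,j.\ \big(H\wedge\mathrm{Call}_u(w,v,i,j)\ \to\ w'=v\wedge W(i,j)\big).$$

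**Lemma 6.** For every substatement $s'$ of $s$ or of the body of a unit, one can derive

$$H,\ \mathrm{run}(s';w,v,i,j)\vdash\mathrm{sym}_K(s';w,w')\sqsubseteq w'=v\wedge W(i,j).$$

Consequently, $\mathrm{sym}_K(\mathrm{body}(u);w,w')\sqsubseteq K_u(w,w')$ is derivable for each unit $u$.

*Proof.* We use induction on $s'$.

For $\mathtt{skip}$, an assignment or $\mathtt{emit}$, both $w'$ and $v$ equal the same tuple of terms, and Lemma 5(1) or 5(2) applies. For a conditional, distinguish on $b(w)$; in each case $\mathrm{sym}$ and $\mathrm{run}$ select the same branch. For a loop, instantiate the quantifiers of $K_u$.

For $s_1;s_2$, let $z_0,k$ be the witnesses in $\mathrm{run}$, and let $z$ be the witness in $\mathrm{sym}$. By the induction hypothesis, the first operand is included in $z=z_0\wedge W(i,k)$. Move the equation into the second operand. By the induction hypothesis, that operand is then included in $w'=v\wedge W(k,j)$. Conclude by Lemma 5(3).

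For a call, name the witnesses in the same way. Instantiating $K_m$ includes the first operand in $z=z_0\wedge W(i,k)$. Hence $w'=\mathrm{out}(w,z_0)=v$. The second operand is therefore $\mathrm{step}(k,\mathsf{tick},j)$, and Lemma 5(2,3) applies.

For the last claim, introduce the quantifiers of $K_u$, assume $H\wedge\mathrm{Call}_u(w,v,i,j)$, and use (H4). ∎

### A.4 Checking a Specification on a Certificate

We translate each formula $\Phi$ into a rigid formula $\Phi^\flat(i,j)$. The translation leaves rigid formulas unchanged and commutes with $\wedge,\vee,\exists,\forall$. For $M=\mu X(\bar y).\Psi$, the other clauses are

$$\begin{aligned}
\lceil P\rceil^\flat(i,j)&=(i=j\wedge P[i^g/\bar g]),\\
ev(\bar t)^\flat(i,j)&=E_{ev}(\bar t,i,j),\\
(\Phi_1\frown\Phi_2)^\flat(i,j)&=\exists k.\ i\le k\le j\wedge\Phi_1^\flat(i,k)\wedge\Phi_2^\flat(k,j),\\
X(\bar t)^\flat(i,j)&=\mathrm{Mem}(c_X;\bar t,i,j),\\
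M(\bar t)^\flat(i,j)&=\exists c_X.\ \mathrm{Cl}_X\wedge X(\bar t)^\flat(i,j),
\end{aligned}$$

where

$$\mathrm{Cl}_X=\forall\bar y,k,l.\ \big(X(\bar y)^\flat(k,l)\to\Psi^\flat(k,l)\big).$$

We assume that each recursion variable of the specification is bound exactly once. The formula $\mathrm{Mem}$ for $X$ is taken with $\ell$ equal to $|w|+h$ plus the number of free logical variables of the subformula $M(\bar t)$ that binds $X$.

Let $X^\sharp(\bar y)=\exists k,l.\ X(\bar y)^\flat(k,l)\wedge W(k,l)$. Let $\Phi^\sharp$ result from $\Phi$ by replacing each *free* recursion variable $X$ by $X^\sharp$. This replacement preserves guardedness of the bound variables.

**Lemma 7.** If $\Phi$ satisfies (G), then $H,\ \Phi^\flat(i,j)\vdash W(i,j)\sqsubseteq\Phi^\sharp$ is derivable.

*Proof.* We use induction on $\Phi$. For $\lceil P\rceil$, use Lemma 5(1) and the oracle. For an event, use Lemma 5(2), weakening both formulas $\mathrm{at}$ to the unit $\lceil\mathit{true}\rceil$. For a chop, use Lemma 5(4). The cases of rigid formulas, recursion variables, $\wedge$, $\vee$ and quantifiers need only the logical and oracle rules.

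For $M(\bar t)$, eliminate $\exists c_X$. The induction hypothesis for $\Psi$ gives

$$H,\ \mathrm{Cl}_X\vdash X^\sharp(\bar y)\sqsubseteq\Psi^\sharp.$$

This is the premise of $\mathsf{Guard}$ for $M^\sharp$ with $\Theta=X^\sharp$. So $X^\sharp(\bar t)\sqsubseteq M^\sharp(\bar t)$ under the same assumptions. Finally, the assumption $X(\bar t)^\flat(i,j)$ gives $W(i,j)\sqsubseteq X^\sharp(\bar t)$. ∎

It remains to show that $\Phi^\flat$ is true on the certificate of a run that satisfies $\Phi$. Fix a trace $\tau$. We evaluate formulas on its *intervals*, the pairs of indices $i\le j$. An assignment $\eta$ gives each recursion variable a set of triples $(\bar d,i,j)$. The set of intervals $\|\Phi\|_{\beta,\eta}$ is defined by the clauses of Sect. 3.2. Here $X(\bar t)$ holds at $(i,j)$ if $(\beta(\bar t),i,j)\in\eta(X)$, the other atoms are evaluated on $\tau[i,j]$, and chop splits an interval.

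Suppose $\eta(X)=\{(\bar d,i,j):\tau[i,j]\in\rho(X)(\bar d)\}$ for each free $X$. Induction on formulas and on approximants then gives

$$(i,j)\in\|\Phi\|_{\beta,\eta}\iff\tau[i,j]\in[\![\Phi]\!]_{\beta,\rho}.\tag{1}$$

A *justification* for $M=\mu X(\bar y).\Psi$, relative to $\beta$ and $\eta$, is a finite list of triples in which each entry $(\bar d,i,j)$ satisfies

$$(i,j)\in\|\Psi\|_{\beta[\bar y\mapsto\bar d],\ \eta[X\mapsto\text{set of earlier entries}]}.$$

By monotonicity, all entries lie in the least fixed point. Justifications are preserved by concatenation, by enlarging $\eta$, and by deleting repeated entries after their first occurrence.

**Lemma 8 (Finite Support).** Let $\Phi$ satisfy (Q), and let $(i,j)\in\|\Phi\|_{\beta,\eta}$. Let $A$ be a substructure containing the values in the states of $\tau$ and the values of the free logical variables of $\Phi$. Then $(i,j)\in\|\Phi\|_{\beta,\eta_0}$ for some finite $\eta_0\subseteq\eta$ with data in $A$. If $\Phi=M(\bar t)$, then moreover $(\beta(\bar t),i,j)$ occurs in a justification relative to $\eta_0$ with data in $A$.

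*Proof.* We use induction on $\Phi$. For $X(\bar t)$, one triple suffices. For the other atoms, and for quantified formulas without free recursion variables, let $\eta_0$ be empty. For $\wedge$, $\vee$ and chop, take the union of the assignments for the operands used. The witness of an observation is the value of a term in a state of $\tau$. It therefore lies in $A$, and the induction hypothesis applies.

For $M(\bar t)$, we show that every triple of the least fixed point with data in $A$ has a justification as required. We use induction on the ordinal stage at which the triple appears. The outer induction hypothesis for $\Psi$ shows that the triple depends only on a finite part of $\eta$ and on finitely many triples of earlier stages, all with data in $A$. Concatenate the justifications of these triples, append the given triple, and take the union of the finite assignments involved. ∎

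**Lemma 9.** Let $\Phi$ satisfy (Q), and let $\beta(c)$ be a certificate of a run with trace $\tau$. Suppose that $X(\bar d)^\flat(\pi_k,\pi_l)$ holds under $\beta$ whenever $X$ is free in $\Phi$ and $(\bar d,k,l)\in\eta(X)$. Then $(i,j)\in\|\Phi\|_{\beta,\eta}$ implies that $\Phi^\flat(\pi_i,\pi_j)$ holds under $\beta$.

*Proof.* We use induction on $\Phi$, for all $\beta$ and $\eta$. Every case other than $M(\bar t)$ is immediate from the definition of the certificate.

For $M(\bar t)$, let $A$ be generated by the initial store of the run, the tuple $\bar a$ used for its positions, and the values of the free logical variables of $M(\bar t)$. Lemma 8 gives a justification with data in $A$ that contains $(\beta(\bar t),i,j)$. Let $S$ be its set of entries. The relation

$$\{(\bar d,\pi_k,\pi_l):(\bar d,k,l)\in S\}$$

is finite and lies over $A$. By Lemma 3, some value of $c_X$ codes it exactly.

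With this value, $X(\bar t)^\flat(\pi_i,\pi_j)$ holds. Each entry of $S$ satisfies $\Psi$ under $\eta[X\mapsto S]$. So the induction hypothesis for $\Psi$, applied to each entry, yields $\mathrm{Cl}_X$. ∎

### A.5 Completeness of the Calculus

*Proof of Theorem 2.* Let $s:\Phi$ be valid, with $\Phi$ admissible. Put

$$G=\exists c,i,j.\ H\wedge\mathrm{run}(s;w,w',i,j)\wedge\Phi^\flat(i,j).$$

The judgment $s:G$ is valid. Indeed, given a run, take its certificate and $i=\pi_0$, $j=\pi_n$. The first two conjuncts hold by A.3, and the third by (1) and Lemma 9.

By state-completeness, $s:G$ has a state-based proof $R$. Apply $\mathsf{Contract}$ with

$$C_u=R_u\wedge K_u.$$

Monotonicity gives $\mathrm{sym}_C\sqsubseteq\mathrm{sym}_R\wedge\mathrm{sym}_K$ for every statement. The chop rules give $\varphi\frown\psi\sqsubseteq\varphi\wedge\psi$ for rigid formulas, and hence $\mathrm{sym}_R\sqsubseteq\mathrm{rel}_R$.

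For a unit $u$, the oracle and Lemma 6 now yield

$$\mathrm{sym}_C(\mathrm{body}(u);w,w')\sqsubseteq R_u\wedge K_u.$$

For the main statement, the oracle yields

$$\mathrm{sym}_C(s;w,w')\sqsubseteq G\wedge\mathrm{sym}_K(s;w,w').$$

Eliminate the quantifiers of $G$. By Lemma 6 with $v=w'$, the right-hand side is included in $W(i,j)$. By Lemma 7, this is included in $\Phi^\sharp=\Phi$. All premises of $\mathsf{Contract}$ are thus derived. ∎

### A.6 Unguarded Recursion

*Proof of Theorem 3.* For soundness of $\mathsf{Variant}$, use well-founded induction on $o$. If $\Theta(\cdot,o')$ is contained in the least fixed point for all $o'\prec o$, then so is $\Theta(\cdot,o)$, by the premise and monotonicity.

For completeness, note that (G) was used only in Lemma 7. We first choose an order in which the entries of any repetition-free justification from Lemma 9 can be given increasing ranks.

- If $D$ is bounded, these justifications have bounded length, because both $|A|$ and the length of $\tau$ are bounded (Lemma 4). Take the lexicographic order on $\{0,1\}^{q'}$ for a large enough $q'$.
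- If $D$ is unbounded, let $(\bar a,b)\prec(\bar a',b')$ mean that $\bar a=\bar a'$ and that $b$ strictly precedes $b'$ in the chain of $\bar a$. This relation is well-founded. By Lemma 1 it is the halting set of a program, so it is definable in an expressive structure.

In both cases the ranks lie in a substructure with at most $h$ further generators, and we increase $\ell$ accordingly. Change the translation to

$$\begin{aligned}
X(\bar t)^\flat(i,j)&=\exists o.\ o\prec o_X\wedge\mathrm{Mem}(c_X;\bar t,i,j,o),\\
\mathrm{Cl}_X&=\forall\bar y,k,l,o_X.\ \big(\mathrm{Mem}(c_X;\bar y,k,l,o_X)\to\Psi^\flat(k,l)\big),\\
M(\bar t)^\flat(i,j)&=\exists c_X,o.\ \mathrm{Cl}_X\wedge\mathrm{Mem}(c_X;\bar t,i,j,o).
\end{aligned}$$

In Lemma 9, code each entry together with its rank. For the entry of rank $o_X$, apply the induction hypothesis with $X$ assigned the set of earlier entries. This gives $\mathrm{Cl}_X$.

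In Lemma 7, put $\Theta(\bar y,o)=\exists k,l.\ \mathrm{Mem}(c_X;\bar y,k,l,o)\wedge W(k,l)$ and $X^\sharp=\Theta_{\prec o_X}$. The case of $X(\bar t)$ is again immediate. For $M(\bar t)$, the induction hypothesis gives

$$H,\ \mathrm{Cl}_X\vdash\Theta(\bar y,o_X)\sqsubseteq\Psi^\sharp,$$

and $\mathsf{Variant}$ takes the place of $\mathsf{Guard}$. The argument of A.5 is unchanged. ∎

### A.7 Necessity of the Restrictions

*Proof of Theorem 4.*

*Part 1.* The judgment

$$\mathtt{skip}:\ n\ge0\to\big(\mu X(y).\,\lceil y=0\rceil\vee X(y-1)\big)(n)$$

is valid in $\mathbb Z$. It fails in a proper elementary extension, for any positive nonstandard $n$. That extension satisfies every $T$ that is true in $\mathbb Z$.

*Part 2.* Let $D$ be the disjoint union of $\mathbb Z$ and a directed graph, with edge relation $E$, that consists of one cycle of each length $n\ge2$. Arithmetic operations return $0$ if an argument is a vertex, and $<$ relates only integers.

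This structure is expressive. The integers are defined by $x+0=x$, and a run never produces a vertex that was not in its initial store. There are finitely many possibilities for which inputs are vertices and for the equalities and edges among them. For each possibility, the final store is given by a partial computable function of the integer inputs, whose outputs are integers or indices of input vertices. Such functions are definable in $\mathbb Z$.

Now consider the judgment $J$:

$$\mathtt{while}\ 0<x\ \{x=x-1\}\ :\quad 1<x(w)\to\exists z.\ \big(\mu X(y).\,\lceil y=z\rceil\vee\exists v.(E(y,v)\wedge\mathsf{tick}\frown X(v))\big)(z).$$

Its formula satisfies (G). It says that the graph has a closed walk of each length $n\ge2$, so $J$ is valid in $D$. For a prime $p$, let $D_p$ result from deleting the cycle of length $p$. Then $D_p$ has no closed walk of length $p$, and $J$ fails there.

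We use Hanf's theorem [22] in the following form. For each $k$ there is a radius $r$ such that two countable directed graphs of bounded degree agree on all sentences of quantifier rank $k$, provided every isomorphism type of $r$-neighbourhood occurs equally often in both.

For $p>2r+1$, deleting the cycle removes only neighbourhoods that are paths, and infinitely many of these remain. So the two graphs agree up to rank $k$. By the Ehrenfeucht–Fraïssé game, this agreement is preserved under disjoint union with $\mathbb Z$, viewed as a relational structure. The structures $D$ and $D_p$ are defined in these unions by the same formulas. Hence every finite $T$ that is true in $D$ is true in $D_p$ for all large $p$, and no first-order calculus contains $(T,J)$.

*Part 3.* The terminating runs of

$$s\ =\ \mathtt{read}\ x;\ \mathtt{while}\ x=1\ \{\mathtt{read}\ y;\ \mathtt{read}\ x\}$$

read exactly the sequences $1\,v_1\,1\,v_2\cdots1\,v_n\,0$ with $n\ge0$ and $v_i\in\{0,1\}$.

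Let $\mathcal G$ be a context-free grammar over $\{0,1\}$ in Greibach normal form. Translate each production $N\to vN_1\cdots N_k$ into

$$\mathsf{read}(1)\frown\mathsf{read}(v)\frown X_{N_1}\frown\cdots\frown X_{N_k},$$

and equate $X_N$ with the disjunction over the productions of $N$. Eliminating the variables one at a time (Bekić's principle) gives a formula $\Phi_{\mathcal G}$ for the start symbol in the least solution. Every occurrence of a recursion variable follows an event inside its binder, so $\Phi_{\mathcal G}$ is admissible. The judgment

$$s:(\lceil\mathit{true}\rceil\vee\Phi_{\mathcal G})\frown\mathsf{read}(0)$$

is valid exactly when $\mathcal G$ generates $\{0,1\}^+$.

This property of grammars is undecidable [23], and its complement is recursively enumerable. So the property is not recursively enumerable. But the theory of $\{0,1\}$ is decidable, so the judgments that an effective first-order calculus proves over it are recursively enumerable. ∎

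The last formula is also equivalent to the one obtained from a fixed grammar for $\{0,1\}^+$ exactly when $\mathcal G$ generates $\{0,1\}^+$. Hence the valid inclusions between admissible formulas over $\{0,1\}$ are not recursively enumerable, as claimed in Sect. 1.
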